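# Mixing with finite steps in one-dimensional particle systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the mixing time of the lifted forward Metropolis algorithm with restarts for $N$ hard spheres on a ring. Kapfer and Krauth conjectured that it mixes in $O(N^2\log N)$ steps. Lei and Krauth proved this in the limit of infinitesimal steps, for a special distribution of chain lengths, and left the discrete algorithms open. For the lattice algorithm, the lifted TASEP with restarts, we prove the conjecture together with a matching lower bound. In the continuum, we prove mixing in $N^2(\log N)^{O(1)}$ steps from every initial configuration, for a broad class of finite-step distributions. The exponent $2$ is optimal, but the power of the logarithm remains undetermined. Both results hold for general chain-length distributions spread over a scale $N$. The proofs represent a chain as a shuffle of a binary word and estimate the entropy that it dissipates.

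## Mixing, entropy, lifted Markov chains

A Markov-chain Monte Carlo algorithm [1] samples its target distribution $\pi$ only after it has forgotten its initial configuration. For a transition kernel $P$, the time that this takes is measured by the mixing time [2],

$$t_{\rm mix}=\min\Big\{t:\ \sup_g\|P^t(g,\cdot)-\pi\|_{\rm TV}\le\tfrac14\Big\}.\tag{1}$$

In particle systems, local reversible algorithms relax density fluctuations by diffusion, and $t_{\rm mix}$ is long. Lifted Markov chains [3] keep a direction of motion and can be much faster. Event-chain Monte Carlo (ECMC) [4] is a prominent many-particle example.

Kapfer and Krauth [5] simulated three lifted algorithms for hard spheres on a ring. These were the lifted forward Metropolis algorithm, its lattice version (the lifted totally asymmetric simple exclusion process, or lifted TASEP), and its limit of infinitesimal steps, ECMC. With restarts every $\sim N$ steps, all three appeared to mix in $O(N^2\log N)$ steps. Lei and Krauth [6] proved this for ECMC with a uniformly distributed chain length, for which they even obtained perfect samples. They asked for an extension to the two discrete algorithms. We give such an extension here. It is sharp on the lattice, and sharp up to logarithmic factors in the continuum.

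We work with the relative entropy $H(\nu|\nu')$ and the Hellinger distance $h(\nu,\nu')=\|\sqrt{d\nu}-\sqrt{d\nu'}\|_2$. They satisfy $\|\nu-\nu'\|_{\rm TV}^2\le h^2\le H$. Besides the convexity, the chain rule and the data-processing inequality for $H$, we use

$$\mathbb E_\nu X\le H(\nu|\nu')+\log\mathbb E_{\nu'}e^X.\tag{2}$$

In particular, if $X$ is sub-Gaussian under $\nu'$ with variance proxy $v$, its two means differ by at most $\sqrt{2vH}$. For $\psi=d\nu/d\nu'$ and $a\ge1$, we also have

$$H(\nu|\nu')\le Ca\,h(\nu,\nu')^2+\mathbb E_\nu[\log\psi;\ \log\psi>a],\tag{3}$$

because $x\log x-x+1\le Ca(\sqrt x-1)^2$ for $x\le e^a$.

## Hard spheres on a ring, finite steps and restarts

As in [5,6], we disregard rotations of the ring and describe a configuration by its gaps. Let $g_i\ge0$ be the free space between spheres $i$ and $i+1$, with indices modulo $N$. In the continuum, the unit of length is the mean gap, and $\pi$ is uniform on the simplex $\Omega=\{g\ge0:\sum_i g_i=N\}$. On the lattice, $\pi$ is uniform on the integer gap vectors with $\sum_i g_i=K$.

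In one *step*, the active sphere $i$ draws a displacement $\epsilon>0$ from a density $p$, with distribution function $F$. On the lattice, $\epsilon=1$. If $\epsilon\le g_i$, the sphere advances, so that $g_i$ loses $\epsilon$ and $g_{i-1}$ gains it. Otherwise nothing moves, and sphere $i+1$ becomes active. A *chain* starts from a uniformly chosen sphere and makes $l$ steps, with $l$ drawn from a distribution $q$. The kernel $P$ describes one chain, so $t_{\rm mix}$ counts chains.

Reversible local algorithms are slower than the conjectured scale. The heat-bath algorithm needs between $N^3$ and $N^3\log N$ steps on the ring [7], and has a cutoff on the scale $N^3\log N$ on an interval [8]. The symmetric exclusion process also needs order $N^3\log N$ steps [9], and the TASEP needs order $N^{5/2}$ [10]. More recent work on lifted chains concerns other dynamics. A lifted TASEP with pullbacks instead of restarts has been studied through the Bethe ansatz and self-avoiding walks [11,12], and relaxation times have been bounded for ECMC in the harmonic chain [13]. We know of no earlier proof that either discrete algorithm with restarts beats the TASEP scale.

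In ECMC, after the relabeling introduced in [6], a chain displaces one point and leaves all others in place. The points are thus independent, and mixing reduces to collecting coupons. With finite steps, each active sphere stops short of its neighbor. A typical chain then displaces order $N$ points by amounts that depend on the configuration, and independence is lost.

We fix $\delta\in(0,\frac12]$ and make the following assumptions.

* The chain length has mean at most $N/\delta$, and $q(l)\ge\delta/N$ on some set of $m=\lceil\delta N\rceil$ consecutive integers.
* On the lattice, $\delta\le K/N\le1/\delta$.
* In the continuum, $p$ does not depend on $N$, has bounded variation and a finite exponential moment, and satisfies $p\ge\delta$ on $(0,\delta)$.

The assumptions allow uniform or exponential steps of any fixed mean, and uniform or geometric chain lengths on the scale $N$. In particular, they cover the random-restart simulations of [6], with $\epsilon\sim{\rm unif}(0,1/\alpha)$ and $l\sim{\rm unif}\{\alpha,\dots,\alpha N\}$, for every fixed $\alpha$.

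Our main result is that, for all sufficiently large $N$,

$$(1-o(1))\,N\log N\le t_{\rm mix}\le CN\log N\qquad\text{on the lattice},\tag{4}$$

$$cN\le t_{\rm mix}\le N(\log N)^A\qquad\text{in the continuum},\tag{5}$$

where $A$ is an absolute constant. A chain has order $N$ steps on average, so these bounds correspond to $\Theta(N^2\log N)$ and $N^2(\log N)^{O(1)}$ steps.

Throughout, $c$ and $C$ denote positive constants that depend only on $\delta$ and $p$. A constant $C$ that denotes a power is absolute. A quantity is *negligible* if it is smaller than every power of $1/N$.

## From the lifted Metropolis algorithm to a shuffle of words

We *decorate* a configuration by drawing in advance, independently for each gap, the proposals that sphere $i$ would make if it became active. The sphere would make $k_i$ accepted moves and stop at a distance $r_i$ from its neighbor. We list the lengths of all these moves, gap by gap, as $\epsilon_1,\dots,\epsilon_K$, where $K=\sum_i k_i$. Thus $g_i$ equals $r_i$ plus the sum of the $i$th group of $k_i$ consecutive lengths. We call the two sequences $r$ and $\epsilon$ the *pieces*.

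Decorating $\pi$ gives a distribution $\tilde\pi$ with density proportional to

$$\prod_{i=1}^N\big(1-F(r_i)\big)\prod_{j=1}^Kp(\epsilon_j)\qquad\text{on}\qquad\sum_i r_i+\sum_j\epsilon_j=N.$$

Given the pieces, $k$ is therefore uniform among the compositions of $K$ into $N$ nonnegative parts. On the lattice, the pieces are trivial and $k=g$.

We encode $k$ as a *word*: $k_1$ zeros, a one, $k_2$ zeros, a one, and so on, ending with $k_N$ zeros. The ones represent the spheres $2,\dots,N$. An additional one for sphere 1 closes this into a cyclic word.

On decorated configurations with an active sphere $i$, define a deterministic map $\Phi$. If $k_i\ge1$, it moves the first length of group $i$ to the end of group $i-1$. If $k_i=0$, it activates sphere $i+1$. This map has three properties.

* It is a bijection, as the inverse step is determined by whether the group behind the active sphere is empty. It preserves $\tilde\pi\otimes{\rm unif}$, whose expectation we denote by $\langle\cdot\rangle$.
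* It moves the active one by one place to the right in the cyclic word. The pieces do not change while the active sphere is different from sphere 1.
* Started from a fresh decoration, it reproduces the first $N-1$ steps of the algorithm. During these steps, no gap is altered before its own sphere becomes active.

We also need the size of $K$ in the continuum. Given $g$, the $k_i$ are independent. Since $F(1/2)>0$ and $p$ has an exponential moment, Chernoff's bound gives $\mathbb E[e^{-k_i}|g]\le e^{-cg_i}$ whenever $g_i\ge1/2$. It also gives $\mathbb P(k_i\ge j|g)\le e^{g_i}(\int e^{-x}p(x)dx)^j$. Let $I$ be a set of gaps with total length $G_I\ge|I|$. At least half of that length lies in gaps of size at least $1/2$. Hence, uniformly in $g$,

$$\mathbb P\Big(\sum_{i\in I}k_i<cG_I\,\Big|\,g\Big)\le e^{-cG_I},\qquad\mathbb E[e^{cK}|g]\le e^{CN}.\tag{6}$$

In particular, $cN\le K\le CN$ outside an event that contributes negligibly to the expectation of $K+N$.

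Now let $\mu=f\pi$ be any distribution of finite entropy. From here on, $\mathbb E$ refers to $\mu$, freshly decorated when necessary. We set

$$w=\sqrt f,\qquad H=H(\mu|\pi),\qquad\Delta=H-H(\mu P|\pi),\qquad\mathcal E_u=\langle(w\circ\Phi^u-w)^2\rangle.$$

The entropy loss $\Delta$ in one chain controls these quadratic forms:

$$\mathcal E_u\le C'\Delta\qquad\text{for all }0\le u\le CN,\tag{7}$$

where $C$ is arbitrary and $C'$ depends on it.

To see this, note that with probability $\delta^2$ the chain length can be taken to be a fixed integer plus a uniform element of $\{0,\dots,m-1\}$. We perform the uniform number of steps first and realize them by $\Phi$. Further steps, and forgetting the decoration and the active sphere, cannot increase the entropy. By convexity,

$$H(\mu P|\pi)\le(1-\delta^2)H+\delta^2\langle\bar f\log\bar f\rangle,\qquad\bar f=\frac1m\sum_{u<m}f\circ\Phi^{-u}.$$

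As in Miclo's treatment of discrete-time chains [14], we apply the inequality ${\rm Ent}(f)\ge{\rm Var}(\sqrt f)$, here to the average over $u$. This gives

$$\Delta\ge\frac{\delta^2}{2m^2}\sum_{u,v<m}\mathcal E_{|u-v|},$$

so the average of $\mathcal E_u$ over $u\le m/2$ is at most $C\Delta$. Averaging $\mathcal E_u\le2\mathcal E_v+2\mathcal E_{u+v}$ over $v\le m/4$ proves eq. (7) for $u\le m/4$. The general case follows because $\sqrt{\mathcal E_u}$ is subadditive in $u$.

## Entropy of the word, lifted TASEP

Let $W$ be the expected relative entropy of the word given the pieces, with respect to the uniform distribution. It depends on which sphere carries the label 1, whereas $H$ and $\Delta$ do not. We show that, after a suitable cyclic relabeling,

$$W\le C\ell_0N\Delta+Ce^{-c\ell_0}\qquad\text{for every }\ell_0\ge2,\tag{8}$$

up to a negligible term in the continuum. Since $W$ is at most $(K+N)\log2$ for given pieces, eq. (6) allows us to restrict to $cN\le K\le CN$.

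Fix the pieces and read the word from left to right. After a prefix $\alpha$ of length $s$, suppose that $\ell$ letters remain, a fraction $\theta_s$ of them ones. The next letter is a one with probability $\theta_s$ under the uniform distribution. Let $\hat\theta_s$ be the corresponding probability under $\mu$, and let $f[\alpha]$ be the sum of $f$ over the words that begin with $\alpha$.

For a word $x$ that begins with $\alpha1$, and for $0\le v<\ell$, let $x^v$ be obtained by moving that one $v$ places to the right. This is the action of $\Phi^v$. Each word beginning with $\alpha$ arises in this way once for each of the $\ell\theta_s$ ones in its suffix. Therefore

$$\sum_{x,v}f(x)=\ell\hat\theta_sf[\alpha],\qquad\sum_{x,v}f(x^v)=\ell\theta_sf[\alpha],$$

and the triangle inequality in $\ell^2$ gives

$$f[\alpha]\Big(\sqrt{\hat\theta_s}-\sqrt{\theta_s}\Big)^2\le\frac1\ell\sum_{x,v}\big(w(x^v)-w(x)\big)^2.$$

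We sum over prefixes, integrate over the pieces, and average over the $N$ choices of sphere 1. For a given active sphere, the different choices give distinct values of $\ell\le CN$. By eq. (7), at least one choice satisfies

$$\mathbb E\sum_s\Big(\sqrt{\hat\theta_s}-\sqrt{\theta_s}\Big)^2\le\sum_{\ell\le CN}\frac1\ell\sum_{v<\ell}\mathcal E_v\le CN\Delta.\tag{9}$$

To pass to entropy, stop reading as soon as more than $\ell_0$ letters remain and $\theta_s\notin[\theta_0/2,(1+\theta_0)/2]$. Let $\ell^*$ be the number of unread letters, with $\ell^*=0$ if this never happens. Before stopping, either $\theta_s\in\{0,1\}$ and the next letter is forced, or $\theta_s(1-\theta_s)\ge c/\ell_0$. The relative entropy of that letter is then at most

$$\frac{(\hat\theta_s-\theta_s)^2}{\theta_s(1-\theta_s)}\le C\ell_0\Big(\sqrt{\hat\theta_s}-\sqrt{\theta_s}\Big)^2.$$

The stopped prefix thus has expected relative entropy $W^*\le C\ell_0N\Delta$, and $W\le W^*+\mathbb E\ell^*\log2$.

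Under the uniform distribution, $\ell^*$ takes a value $\ell>\ell_0$ with probability at most $2e^{-2c\ell}$, by Hoeffding's inequality for sampling without replacement [15]. Since $\ell^*$ is a function of the stopped prefix, eq. (2) gives $c\,\mathbb E\ell^*\le W^*+Ce^{-c\ell_0}$. This proves eq. (8).

On the lattice, $W=H$. We choose a constant $\ell_0$ for which the last term of eq. (8) is at most $1/32$. Each chain then reduces $H-1/32$, while it is positive, by a factor $1-c/N$. Initially $H\le(K+N)\log2$. After $CN\log N$ chains we have $H\le1/16$, which proves the upper bound in eq. (4).

For the lower bound, we adapt the coupon-collector argument of [6]. Start from the compact configuration, and let the active letter keep its identity as it moves. Each chain then displaces one uniformly chosen one and preserves the cyclic order of all other letters. The ones that have never been chosen therefore remain in a common run. For fixed $\gamma\in(0,1)$, after $(1-\gamma)N\log N$ chains there are at least $N^\gamma/2$ of them with probability tending to one. Under $\pi$, a run of this length has negligible probability. This completes the proof of eq. (4).

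## Local equilibrium, typical blocks

In the continuum, the pieces also carry entropy. To control it, we combine eq. (8) with equilibration inside blocks, in the spirit of the martingale method of Lu and Yau [16].

Let $I$ be an interval of $b\ge3$ gaps with total length $G_I$. Let $\mu^I$ be obtained from $\mu$ by resampling these gaps uniformly, given $G_I$ and all other gaps. Write ${\rm Var}_I$ for the variance under this resampling. For a constant $C_1\ge2$, set

$$V_I=\mathbb E_\pi\big[{\rm Var}_Iw;\ 1/C_1\le G_I/b\le C_1\big].$$

Let $T^x_{jk}$ transfer a length $x$ from gap $j$ to gap $k$, which is possible when $g_j\ge x$, and put

$$\mathcal D_j=\int_0^\delta\mathbb E_\pi\big[(w\circ T^x_{j,j-1}-w)^2;\ g_j\ge x\big]\,dx.$$

We claim that

$$V_I\le Cb^8\sum_{j\in I}\mathcal D_j,\qquad\sum_{j=1}^N\mathcal D_j\le CN\Delta.\tag{10}$$

The second bound is eq. (7) for $u=1$, as $p\ge\delta$ on $(0,\delta)$. For the first, condition on $G_I$ and the outside gaps. We use Proposition 1 of Caputo, Labbé and Lacoin [8]: under the uniform distribution on a simplex of $b$ gaps,

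$${\rm Var}\,w\le\frac1{1-\cos(\pi/b)}\sum_{j}\mathbb E_\pi{\rm Var}_{\{j,j+1\}}w,$$

where the sum runs over the $b-1$ adjacent pairs.

Any transfer inside $I$ can be split into $\lceil C_1b/\delta\rceil$ equal portions, each handed from neighbor to neighbor. All these maps preserve volume, and reversed transfers have the same quadratic form. By the Cauchy–Schwarz inequality, for $j,k\in I$,

$$\int_0^{G_I}\mathbb E_\pi\big[(w\circ T^x_{jk}-w)^2;\ g_j\ge x\big]dx\le\mathcal T:=Cb^4\sum_{j\in I}\mathcal D_j,$$

with both sides understood conditionally.

Put $s_0=1/(5C_1)$. Pairs with $g_j+g_{j+1}\ge s_0$ contribute at most $\mathcal T/s_0$ to $\mathbb E_\pi{\rm Var}_{\{j,j+1\}}w$. If $g_j+g_{j+1}<s_0$, the largest other gap in $I$ is at least $4s_0$. At its expense, we replace $(g_j,g_{j+1})$ by a uniform point of $[s_0,2s_0]^2$. The distribution of the resulting configuration $\hat g$ depends on the pair only through its sum. The pair variance is therefore at most the mean of $(w(g)-w(\hat g))^2$.

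We reach $\hat g$ by two transfers. For each choice of the donor gap, the joint density of the configuration before either transfer and of the amount transferred is bounded by a constant. These pairs thus contribute at most $Cb\mathcal T$. Summing over pairs proves eq. (10).

The density of $\mu^I$ is the average of $w^2$ under resampling. Its square root is at mean square distance at most $2\,{\rm Var}_Iw$ from $w$. With $\mathcal G=\{1/C_1\le G_I/b\le C_1\}$, it follows that, for every event $E$,

$$h(\mu,\mu^I)^2\le2V_I+2\mu(\mathcal G^c),\qquad\mu(E\cap\mathcal G)\le2\mu^I(E\cap\mathcal G)+4V_I.\tag{11}$$

We also use concentration on the simplex. Uniform gaps of total length $G$ can be written as $g_k=G|\zeta_k|^2$, with $\zeta$ uniform on the unit sphere of $\mathbb C^b$. A 1-Lipschitz function on that sphere is sub-Gaussian with variance proxy $1/(2b-2)$ [17]. Consequently,

$$\max_k|\partial X/\partial g_k|\le a\quad\Longrightarrow\quad X\text{ has variance proxy at most }4a^2G^2/b.\tag{12}$$

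We now introduce the scales

$$\lambda=\log N,\qquad B=\lceil\lambda^{A_0}\rceil,\qquad\eta=\lambda^2/\sqrt B,\qquad R=N\Delta+N^{-1/2}.$$

The absolute constant $A_0\ge10$ will be chosen later, and no exponent $C$ below depends on it. Eq. (8), with $\ell_0$ a large multiple of $\lambda$, gives $W\le C\lambda R$. We keep the labeling chosen there.

For $1\le j\le N-B+1$, define the block $I_j=\{j,\dots,j+B-1\}$ and its mean gap $z_j=G_{I_j}/B$. Let $\Lambda_i=g_i+\dots+g_N$. Counting how many blocks contain each gap, we find

$$0\le\Lambda_i-\sum_{j\ge i}z_j\le B\,(z_i+z_{N-B+1}).\tag{13}$$

Our next aim is to show that blocks with an atypical mean gap are paid for by entropy loss:

$$\mathbb EY\le B^CR,\qquad\text{where}\quad Y=\sum_jy_j,\quad y_j=(1+z_j)\,1\{|z_j-1|>\eta\}.\tag{14}$$

In a uniformly resampled block with mean gap $z$, the probability of accepting the first proposal is

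$$\varphi(z)=\int p(x)\Big(1-\frac x{Bz}\Big)_+^{B-1}dx.$$

Differentiation gives $c\le\varphi'\le C$ and $|\varphi''|\le C$ on $[1/C_1,C_1]$, uniformly in $B$.

Put $\chi_i=1\{k_i\ge1\}$, so that $\mathbb E[\chi_i|g]=F(g_i)$. Let $\bar\chi_j$, $\bar F_j$ and $\bar k_j$ be the averages of $\chi_i$, $F(g_i)$ and $k_i$ over $I_j$. Set $\vartheta=K/(K+N)$ and $\eta_0=\lambda/\sqrt B$. Since $Y\le2N$, we may again assume $cN\le K\le CN$. We call block $j$ *regular* if it has the following properties, where $C_2$ is a large constant.

* (a) $|\bar\chi_j-\vartheta|\le\eta_0$ and $\bar k_j\le C_2$.
* (b) $|\bar\chi_j-\bar F_j|\le\eta_0$, and $\bar k_j\ge cz_j$ if $z_j\ge1$.
* (c) $|\bar F_j-\varphi(z_j)|\le\eta_0$ if $z_j\in[1/C_1,C_1]$.

Property (b) fails with negligible probability, by Hoeffding's inequality and eq. (6). By eqs. (10)–(12), the expected number of failures of (c) is at most $B^CR$.

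For (a), consider the sum $Y'$ of

$$1\{|\bar\chi_j-\vartheta|>\eta_0\}+\bar k_j\,1\{\bar k_j>C_2\}$$

over one residue class of $j$ modulo $B$. If the $k_i$ are independent geometric variables of mean $K/N$, these terms are independent, and Chernoff's bound makes the mean of $e^{Y'}-1$ negligible. A uniform composition arises by conditioning on $\sum_i k_i=K$, which has probability at least $1/N$. The mean of $e^{Y'}-1$ thus remains negligible for the uniform word. By eq. (2), $\mathbb EY'$ is at most $W$ plus a negligible term.

When (b) holds, $1+z_j\le C(1+\bar k_j1\{\bar k_j>C_2\})$. The sum $Y''$ of $1+z_j$ over all irregular blocks therefore satisfies $\mathbb EY''\le B^CR$.

In a regular block, $z_j\le\max(1,C_2/c)$ and $\|p\|_\infty z_j\ge\bar F_j\ge\vartheta-2\eta_0\ge c$. We choose $C_1$ so that this implies $z_j\in[1/C_1,C_1]$. Then $|\varphi(z_j)-\vartheta|\le3\eta_0$, so the mean gaps of any two regular blocks differ by at most $C\eta_0$.

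Eq. (13) with $i=1$ gives $|\sum_j(z_j-1)|\le CB(1+Y'')$. If $Y''\le N/B^2$, the average of $z_j$ over the regular blocks is therefore $1+O(1/B)$. All of them then satisfy $|z_j-1|\le\eta$, and $Y\le Y''$. Otherwise $Y\le2N\le2B^2Y''$. This proves eq. (14).

A gap exceeds $\lambda^2$ with negligible probability in a resampled block with $|z_j-1|\le\eta$. Since $g_j\le Bz_j$, eqs. (10), (11) and (14) also give

$$\sum_{j\le N-B+1}\mathbb E[g_j;\ g_j>\lambda^2]\le B^CR.\tag{15}$$

## From the word back to the gaps

We now reveal the gaps in order. Let $\mu_i$ and $\pi_i$ be the distributions of the remaining $n=N-i+1$ gaps given $g_1,\dots,g_{i-1}$. Write $\mathbb E_i$ for the expectation under $\mu_i$, and $D_i$ for the difference between the expectations under $\mu_i$ and $\pi_i$. For $i<N$, let $\rho_i$ and $\rho_i^\pi$ be the corresponding Lebesgue densities of $g_i$. We assume the mild regularity condition

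$$\mathbb E\|\rho_i\|_\infty\le N^6\qquad\text{for all }i<N\text{ and all cyclic labelings},\tag{16}$$

which is verified in the next section. Under this condition, we prove that

$$H\le\lambda^CN\Delta+3/\lambda.\tag{17}$$

The idea is that, given the earlier gaps, the next gap has almost the same acceptance probability as the average remaining gap. In local equilibrium, this probability determines the local mean gap. The average of the local mean gaps is fixed by the remaining length.

Consider the indices $i$ with $n>B^3$, and the events $\mathcal A_i=\{|\Lambda_i/n-1|\le2\eta\}$. We call a family of functions $e_i(g_1,\dots,g_{i-1})$ *small* if

$$\sum_i\mathbb E\big[\min(1,e_i^2);\ \mathcal A_i\big]\le B^CR+\lambda^C(H+1)/B.\tag{18}$$

We write $\approx$ for equality up to a small family. Finite sums of small families are small, as are their multiples by fixed powers of $\lambda$. Let ${\rm av}$ denote the average over the blocks $j=i,\dots,N-B+1$. The following families are small.

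1. Negligible constants and $B/n$, because $\sum_{n>B^3}B^2/n^2\le1/B$.
2. $(B\,\mathbb E_iy_i)^{1/2}$, $(B\,\mathbb E_i\,{\rm av}\,y_j)^{1/2}$ and their squares. This follows from eq. (14) and $\sum_i1/(n-B+1)\le2\lambda$.
3. $u_{ii}$ and ${\rm av}\,u_{ij}$, where $u_{ij}=h(\mu_i,\mu_i^{I_j})$. Indeed, $\mathbb Eu_{ij}^2=h(\mu,\mu^{I_j})^2\le2V_{I_j}+2\mathbb Ey_j$.
4. $\eta^2\sqrt{H_i^B}$ and $\eta\sqrt{H(\mu_i|\pi_i)/n}$, where $H_i^B$ is the relative entropy of the marginals on $I_i$. The chain rule gives $\sum_i\mathbb EH_i^B\le BH$ and $\mathbb EH(\mu_i|\pi_i)\le H$, while $\eta^4B=\lambda^8/B$ and $\eta^2=\lambda^4/B$.

*Acceptance probabilities.* Condition on the pieces and on $k_1,\dots,k_{i-1}$, which together determine $g_1,\dots,g_{i-1}$. For a uniform word, $\chi_i$ and $n^{-1}\sum_{j\ge i}\chi_j$ have the same conditional mean.

Under $\mu$, the squared change in the first mean is at most the conditional relative entropy of $k_i$. The expectations of these entropies sum to $W$. For the second mean, note that the number of nonzero parts in a uniform composition into $n$ parts is hypergeometric, with $n$ draws. It has variance proxy $n/4$ [15]. By eq. (2), the squared change in the second mean has expectation at most $W/n$. Averaging over the extra conditioning, we obtain

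$$\mathbb E_iF(g_i)\approx\mathbb E_i\,\frac1n\sum_{j\ge i}F(g_j).$$

Let $Z_j$ be $z_j-1$ clipped to $[-3\eta,3\eta]$. We have $|\mathbb E_iF(g_j)-\mathbb E_i\varphi(z_j)|\le u_{ij}$, and clipping changes $\varphi(z_j)$ by at most $y_j$. The last $B-1$ gaps contribute $O(B/n)$. Under $\pi_i$, all the $Z_j$ have the same distribution. Therefore

$$D_i\,\varphi(1+Z_i)\approx D_i\,{\rm av}\,\varphi(1+Z_j).\tag{19}$$

*Linearization.* Let $Q$ be the remainder of the first-order Taylor expansion at zero of a function on $[-3\eta,3\eta]$ whose second derivative is $O(\lambda^4)$. Then $|Q|\le C\lambda^4\eta^2$ and $|Q'|\le C\lambda^4\eta$. Each partial derivative of ${\rm av}\,Q(Z_j)$ with respect to a gap is at most $C\lambda^4\eta/n$. On $\mathcal A_i$, the total variation bound and eqs. (2) and (12) give

$$|D_iQ(Z_i)|\le C\lambda^4\eta^2\sqrt{H_i^B},\qquad|D_i\,{\rm av}\,Q(Z_j)|\le C\lambda^4\eta\sqrt{H(\mu_i|\pi_i)/n}.\tag{20}$$

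Both are small. Since $\varphi'(1)\ge c$, eq. (19) becomes $D_iZ_i\approx D_i\,{\rm av}\,Z_j$.

*Conservation of length.* On $\mathcal A_i$, eq. (13) implies

$$|{\rm av}\,Z_j-(\Lambda_i/n-1)|\le CB/n+CB\,{\rm av}\,y_j.$$

Hence $\mathbb E_i\,{\rm av}\,Z_j\approx\Lambda_i/n-1$. Under $\pi_i$, the variable $z_j$ is a multiple of a ${\rm Beta}(B,n-B)$ variable, with mean $\Lambda_i/n$. On $\mathcal A_i$, it deviates from this mean by more than $\eta$ with negligible probability, so clipping is negligible. We conclude that

$$D_iZ_i\approx0.\tag{21}$$

*Distribution of the next gap.* In a resampled block with mean gap $z$, a single gap has density

$$\beta_z(x)=\frac{B-1}{Bz}\Big(1-\frac x{Bz}\Big)_+^{B-2}.$$

The density $\rho_i$ is within Hellinger distance $u_{ii}+\sqrt{2\mathbb E_iy_i}$ of $\mathbb E_i\beta_{1+Z_i}$. On $\mathcal A_i$, the density $\rho_i^\pi$ is at negligible distance from the same mixture taken under $\pi_i$. Both mixtures have negligible mass beyond $x=\lambda^2$.

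For $x\le\lambda^2$ and $|Z|\le3\eta$, the ratio $\beta_{1+Z}(x)/\beta_1(x)$ lies in $[1/2,2]$. Its first two derivatives in $Z$ are $O(\lambda^2)$ and $O(\lambda^4)$. By eq. (20), the two mixtures differ on this range by at most

$$C\beta_1(x)\Big(\lambda^2|D_iZ_i|+\lambda^4\eta^2\sqrt{H_i^B}\Big).$$

Together with eq. (21), this shows that

$$h(\rho_i,\rho_i^\pi)\approx0.\tag{22}$$

*Summing the entropies.* Let $\sigma$ be the first index $i$ at which $n=B^3$ or $\mathcal A_i$ fails, and let $n_\sigma=N-\sigma+1$. By the chain rule,

$$H=\sum_i\mathbb E\big[H(\rho_i|\rho_i^\pi);\ i<\sigma\big]+\mathbb EH(\mu_\sigma|\pi_\sigma).\tag{23}$$

To control large density ratios, define

$$X_i=\log_+\big(N^{-10}\|\rho_i\|_\infty\big)+N\log_+\big(N^{-10}/\Lambda_{i+1}\big),\qquad X=\sum_{i<N}X_i.$$

Eq. (16) implies $\mathbb P(\Lambda_{i+1}\le x)\le N^6x$, and hence $\mathbb EX\le2N^{-2}$.

We have $\rho_i^\pi(g_i)=\frac{n-1}{\Lambda_i}(\Lambda_{i+1}/\Lambda_i)^{n-2}$. On $\mathcal A_i$, its negative logarithm is at most $C(1+g_i)$ if $g_i\le\Lambda_i/2$. If $g_i>\Lambda_i/2$, then $n\le4g_i$. In both cases,

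$$\log\big(\rho_i(g_i)/\rho_i^\pi(g_i)\big)\le C\lambda(1+g_i)+X_i.$$

We apply eq. (3) with $a$ a large multiple of $\lambda^3$. Its last term is then at most $\mathbb E_i[C\lambda g_i1\{g_i>\lambda^2\}+2X_i]$. By eqs. (15) and (22), the sum in eq. (23) obeys a bound of the form (18).

For the last term of eq. (23), the formula for the volume of a simplex gives

$$\log(d\mu_\sigma/d\pi_\sigma)\le11\lambda n_\sigma+X.$$

Suppose that $\mathcal A_\sigma$ fails. Eq. (13) gives $|\Lambda_\sigma-n_\sigma|\le\eta n_\sigma+5B+2BY$, and $n_\sigma\ge B^3$, so that $n_\sigma\le B^2Y$. By eq. (14), this case contributes at most $B^CR$.

Suppose instead that $\mathcal A_\sigma$ holds. Then $\pi_\sigma$ is the uniform resampling of the interval $I$ formed by the last $B^3$ gaps. Eq. (3) with $a=22\lambda B^3$ bounds the contribution by $C\lambda B^3V_I+2\mathbb EX$. By eq. (10), this is also at most $B^CR$.

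We have shown that

$$H\le B^CR+\lambda^{C_*}(H+1)/B,$$

with an absolute exponent $C_*$ that does not depend on $A_0$. Choosing $A_0=\max(10,C_*+1)$ allows us to absorb the term containing $H$, and eq. (17) follows.

## Singular initial conditions, mixing in the continuum

A fixed initial configuration $g\in\Omega$ has infinite relative entropy. We first replace it by the uniform distribution $\mu^{(0)}$ on the small simplex $(1-N^{-5})g+N^{-5}\Omega$, whose entropy is at most $5N\lambda$. Let $\mu^{(t)}=\mu^{(0)}P^t$, with $t\le N^2$.

To check eq. (16), translate a distribution by adding $s$ to one gap and subtracting $s$ from another. This changes $\mu^{(0)}$ by at most $N^5|s|$ in total variation. Two copies of the algorithm that differ by this translation and use the same random numbers keep their difference until one accepts a move that the other rejects. This has probability at most $\|p\|_\infty|s|$ per step, and the expected number of steps is $O(N^3)$.

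The translation therefore changes the density of $\mu^{(t)}$ by at most $N^6|s|$ in $L^1$. Apply this to gaps $i$ and $N$, take the marginal on $g_1,\dots,g_i$, and let $s\to0$. By Fatou's lemma, the expected variation of $\rho_i$, as a function on $\mathbb R$, is at most $N^6$. The variation bounds the supremum, so eq. (16) holds.

By eq. (17), each chain now reduces $H-3/\lambda$, while it is positive, by a factor $1-1/(N\lambda^C)$. For $t=\lfloor N\lambda^A\rfloor$ with a sufficiently large absolute $A$, we obtain $H(\mu^{(t)}|\pi)\le4/\lambda$.

It remains to compare the start at $g$ with a start at any $g'$ in the small simplex. The latter arises from $g$ by shifting each sphere $j$ by some $d_j$, with $|d_j|\le2N^{-4}$. We use the same initial spheres and chain lengths in both copies. When sphere $j$ is active, we couple the proposals so that $\epsilon'=\epsilon-d_j$. As $p$ has bounded variation, this fails with probability $O(N^{-4})$. The two acceptance decisions also differ with probability $O(N^{-4})$. When both copies accept, $d_j$ becomes zero.

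Except with probability $O(1/N)$, the copies thus agree once every sphere has moved. Let $T$ be the number of chains until this has happened. We show that $\mathbb ET\le CN$ from every initial configuration.

As long as some sphere has not moved, no sphere can have advanced by more than $N$, so the total displacement is at most $N^2$. By optional stopping, it suffices to show that every chain has total displacement at least $cN$ with probability at least $c$.

Put $u=\lfloor m/2\rfloor$. The chain has at least $u$ steps with probability at least $c$. Decorate the configuration, so that $cN\le K\le CN$ with high probability. Cut the cyclic word into a bounded number of segments with lengths between $u/4$ and $u/2$. Call a segment *rich* in a letter if it contains at least $c_1N$ copies of it. For small $c_1$, every segment is rich in some letter, and each letter has a rich segment. Some segment rich in ones is therefore followed by a segment rich in zeros.

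The chain starts in the former segment with probability at least $c_1$. It then makes at least $c_1N$ accepted moves within $u$ steps. By Markov's inequality, the probability that $c_1N/2$ of the first $u$ proposals are shorter than $c_2$ is at most $2\|p\|_\infty c_2/c_1$. Taking $c_2$ small proves the claim.

We conclude that, uniformly in $g$,

$$\|P^t(g,\cdot)-\pi\|_{\rm TV}\le\frac CN+\frac{CN}t+\frac2{\sqrt\lambda}=o(1)\qquad\text{at }t=\lfloor N\lambda^A\rfloor.$$

This is the upper bound in eq. (5).

The lower bound is the transport argument noted in [5]. Start from $g=(0,\dots,0,N)$. Under $\pi$, the first $\lfloor N/2\rfloor$ gaps sum to at least $N/4$ with high probability. To reach such a configuration, at least $N/2$ spheres must each advance by $N/4$. The expected total displacement per chain is at most $CN$, so that $t_{\rm mix}\ge cN$.

## Conclusions

We have extended the mixing bound of Lei and Krauth from ECMC to the two discrete algorithms with random restarts. The lifted TASEP mixes in $\Theta(N^2\log N)$ steps, as Kapfer and Krauth conjectured. The lifted forward Metropolis algorithm mixes in $N^2(\log N)^{O(1)}$ steps. Both are thus faster, by a power of $N$, than the TASEP and the reversible algorithms cited above.

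The speedup requires neither infinitesimal steps nor a tuned distribution of chain lengths. Once the proposals are drawn in advance, the continuum algorithm acts as the lattice algorithm on a hidden word. A spread of order $N$ in the chain length is enough to dissipate the entropy of that word at a rate of order $1/N$ per chain.

In the continuum, we have not proved the conjectured single power of the logarithm. Additional powers enter through the truncation of density ratios and through the block size $B$. Our argument also gives no stopping rule for perfect sampling, and it does not cover deterministic chain lengths or the sequential restarts of [6]. Whether the lifted TASEP has a cutoff for general chain-length distributions remains open as well.

## References

[1] N. Metropolis, A. W. Rosenbluth, M. N. Rosenbluth, A. H. Teller and E. Teller, *J. Chem. Phys.* **21** (1953) 1087.

[2] D. A. Levin, Y. Peres and E. L. Wilmer, *Markov Chains and Mixing Times* (AMS, 2008).

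[3] P. Diaconis, S. Holmes and R. M. Neal, *Ann. Appl. Probab.* **10** (2000) 726.

[4] E. P. Bernard, W. Krauth and D. B. Wilson, *Phys. Rev. E* **80** (2009) 056704.

[5] S. C. Kapfer and W. Krauth, *Irreversible local Markov chains with rapid convergence towards equilibrium*, *Phys. Rev. Lett.* **119** (2017) 240603; arXiv:1705.06689.

[6] Z. Lei and W. Krauth, *Mixing and perfect sampling in one-dimensional particle systems*, *EPL* **124** (2018) 20003; arXiv:1806.06786.

[7] D. Randall and P. Winkler, *Mixing points on a circle*, Lecture Notes in Computer Science **3624** (Springer, 2005).

[8] P. Caputo, C. Labbé and H. Lacoin, *Mixing time of the adjacent walk on the simplex*, *Ann. Probab.* **48** (2020) 2449; arXiv:1904.01088.

[9] H. Lacoin, *Ann. Inst. H. Poincaré Probab. Statist.* **53** (2017) 1402; arXiv:1401.7296.

[10] D. Schmid and A. Sly, *Mixing times for the TASEP on the circle*, arXiv:2203.11896.

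[11] F. H. L. Essler and W. Krauth, *Lifted TASEP: a Bethe ansatz integrable paradigm for non-reversible Markov chains*, arXiv:2306.13059.

[12] B. Massoulié, C. Erignoux, C. Toninelli and W. Krauth, *Velocity trapping in the lifted TASEP and the true self-avoiding random walk*, arXiv:2503.10575.

[13] A. Eberle and F. Lörler, *Convergence rates of self-repellent random walks, their local time and Event Chain Monte Carlo*, arXiv:2511.23453.

[14] L. Miclo, in *Séminaire de Probabilités XXXI*, Lecture Notes in Mathematics **1655** (Springer, 1997) 136.

[15] W. Hoeffding, *J. Amer. Statist. Assoc.* **58** (1963) 13.

[16] S. L. Lu and H.-T. Yau, *Commun. Math. Phys.* **156** (1993) 399.

[17] M. Ledoux, *The Concentration of Measure Phenomenon* (AMS, 2001).
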